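# No Computable Size Bound for Safe Neural Replacements of Robust MPC with Two States and Two Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified neural approximation of robust model predictive control (MPC) fixes a Lipschitz bound for the network in advance and derives the amount of training data from it. We show that no computable choice of this bound suffices in general when the MPC law is only piecewise smooth and may jump. We construct smooth plants with two states and two inputs that share their constraints, costs, error tolerance, and MPC feedback law. Among those that admit a safe network, neither the smallest Lipschitz constant nor the smallest number of ReLU, tanh, or GELU neurons is bounded by a computable function of the plant's Lipschitz constants. For polynomial plants of the same dimensions, the existence of a safe network is undecidable. The plants are artificial and not affine in the input, and the MPC has horizon one and a nonquadratic cost. The dimensions are minimal: with one state or one input and fixed cubes as constraint sets, every continuous law that is safe with a margin can be replaced by a ReLU network of size polynomial in the plant's Lipschitz constants and the inverse margin.

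## 1 Introduction

Model predictive control enforces constraints by solving an optimal control problem at every sampling instant. When this is too expensive, the feedback law can be approximated offline by a neural network. For linear MPC, network sizes that suffice are known [4,5].

For nonlinear systems, a common approach makes the MPC robust to an input error $\epsilon$ and then verifies that the network meets this tolerance. The verification is statistical in [3], while [2] uses Lipschitz constants and coverage of the state space by training data. Alsmeier, Pfefferkorn, and Findeisen [1] extend the latter argument to MPC laws that are regular only outside a null set. Their procedure prescribes the network's Lipschitz bound before training. They name weaker regularity assumptions, trajectory-based sampling, and mixtures of experts as directions for improvement.

Any such improvement must allow for the continuity of networks. Continuous feedback can fail to exist for topological reasons [6,8], even when MPC succeeds [7]. These results leave open how complex a safe network must be when one does exist.

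Related questions in topology have no algorithmic answer. Examples are contracting a loop in a two-dimensional complex, as used in [9], and extending a continuous map [10]. Unsolvable problems also give noncomputable geometric bounds [12]. These constructions need target spaces richer than the plane. Open planar sets have free fundamental groups, and the robust root problem of [11], although undecidable in general, is decidable for maps into the plane.

We show that a planar state and a planar input nevertheless suffice. Our contributions are:

1. From a word $w$ in a finitely presented group on two generators we build a smooth plant $f_w$. It satisfies the hypotheses that [1] places on the plant, the MPC, and the noise, with an MPC law independent of $w$. A safe network exists exactly when $w$ is trivial in the group.
2. Every safe continuous law crosses a level at least $\operatorname{Area}(w)$ times along one fixed segment, where $\operatorname{Area}(w)$ counts the relators needed to prove $w=1$. This gives noncomputable lower bounds on Lipschitz constants, neurons, and coverage data, and an explicit family with tower-type growth.
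3. With one state or one input, polynomial bounds hold whenever a continuous law is safe with a margin.

We use Mihailova's subgroup [13] and its relation to area [14], point pushing [15], and oscillation counting for networks [16]. The new step is a planar construction that forces two moving obstacles in the input space to be read along the same path in the state space.

Section 2 states the setting. Section 3 contains the construction and the main results. Section 4 gives an explicit example, and Section 5 concludes.

## 2 Robust MPC as a Basis for the Lower Bound

We first specify the control task and recall the hypotheses of [1]. We then collect the required facts about groups.

### 2.1 System Description and Control Task

Consider
$$x_{k+1}=f(x_k,u_k)+\nu_k,\qquad x_k\in\mathcal X,\quad u_k\in\mathcal U,$$
where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact cubes centered at the origin. Norms are Euclidean, and $\mathbb B_\rho$ is the closed ball of radius $\rho$ about zero. The disturbances $\nu_k$ are independent and uniform on $\mathbb B_{\epsilon_\nu}$. We write $L_{f,x}$ and $L_{f,u}$ for Lipschitz constants of $f$ in $x$ and $u$ on $\mathcal X\times\mathcal U$.

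**Definition 1.** A feedback law $\mu:\mathcal X\to\mathcal U$ is *safe* if $f(x,\mu(x))+\mathbb B_{\epsilon_\nu}\subseteq\mathcal X$ for all $x\in\mathcal X$.

Networks are feed-forward, with an affine output layer and arbitrary depth and weights. We count hidden neurons. A safe network need not be close to the MPC law.

### 2.2 Robust MPC Design and Coverage Certificate

The MPC of [1] minimizes $\sum_{n=0}^{N-1}l(\bar x_n,u_n)+V_{\mathrm T}(\bar x_N)$ along nominal predictions from $\bar x_0=x$. The constraints are $V_{\mathrm T}(\bar x_N)\le\alpha_v$ and, for $0\le n<N$,
$$u_n\in\mathcal U\ominus\mathbb B_\epsilon,\qquad \bar x_n\in\mathcal X\ominus\mathbb B_{\rho_n},\qquad \rho_n=(L_{f,u}\epsilon+\epsilon_\nu)\sum_{j=0}^{n-1}L_{f,x}^j .$$
Here $\ominus$ is the Pontryagin difference. The feasible set is $\mathcal X_N$, and the first optimal input defines the MPC law.

**Assumption 2** (hypotheses of [1] on the plant and the MPC).

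- (i) The functions $f$, $l$, and $V_{\mathrm T}$ are $C^2$, and $f(0,0)=0$. The costs are positive definite, and $V_{\mathrm T}$ lies between two $\mathcal K_\infty$ functions of $\|x\|$.
- (ii) There are $\alpha\ge\alpha_v>0$ and a map $\kappa_{\mathrm T}$ from $\{x\in\mathcal X:V_{\mathrm T}(x)\le\alpha\}$ to $\mathcal U\ominus\mathbb B_\epsilon$ with
$$V_{\mathrm T}(f(x,\kappa_{\mathrm T}(x)))\le\min\{\alpha_v,\ V_{\mathrm T}(x)-l(x,\kappa_{\mathrm T}(x))\}.$$
- (iii) With $L_v$ a Lipschitz constant of $V_{\mathrm T}$ on $\mathcal X$, we have $L_{f,u}\epsilon+\epsilon_\nu\le(\alpha-\alpha_v)/(L_vL_{f,x}^{N-1})$.
- (iv) Outside a null set of states, the optimizer satisfies linear independence of the active constraints, strict complementarity, and the second-order sufficient condition. There, the local Lipschitz constants of the MPC law are at most $L_{\mathrm{MPC}}$.

Let a network have Lipschitz constant $L_{\mathrm{NN}}$ on $\mathcal X$ and training error $\epsilon_{\mathcal D}$. The *coverage certificate* of [1] requires that almost every point of the nonempty, robustly invariant set $\mathcal X_N$ lie within distance
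$$\delta=\frac{\epsilon-\epsilon_{\mathcal D}}{L_{\mathrm{MPC}}+L_{\mathrm{NN}}}\tag{1}$$
of a training state in the same regularity neighborhood.

### 2.3 From the Word Problem to Alternating Products

Fix a finite presentation $G=\langle a,b\mid R_1,\dots,R_s\rangle$, and let $F$ be the free group on $a,b$. For a word $w$ of length $|w|$, let $\operatorname{Area}(w)$ be the least number of conjugates of the $R_j^{\pm1}$ whose product is $w$ in $F$. Set $\operatorname{Area}(w)=\infty$ if $w\ne1$ in $G$.

**Theorem 3** (Novikov, Boone, Higman–Neumann–Neumann; see [17,18]). *There is a finite presentation on two generators for which it is undecidable whether $\operatorname{Area}(w)<\infty$. For this presentation and every computable $\Lambda:\mathbb N\to\mathbb N$, infinitely many words satisfy $\Lambda(|w|)<\operatorname{Area}(w)<\infty$.*

Let $r=s+3$, and let $h_1,\dots,h_r\in F\times F$ be
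$$(1,1),\ (a,a),\ (b,b),\ (1,R_1),\ \dots,\ (1,R_s).$$
Put $g_j=(1,w^{-1})h_j$. The next lemma is a form of Mihailova's construction [13,14].

**Lemma 4.** *An identity*
$$g_{j_1}g_{j_2}^{-1}g_{j_3}\cdots g_{j_{k-1}}^{-1}g_{j_k}=1,\qquad k\text{ odd},\tag{2}$$
*exists if and only if $\operatorname{Area}(w)<\infty$. Every such identity has $k\ge\operatorname{Area}(w)$.*

*Proof.* Identity (2) is equivalent to $(1,w)=h_{j_1}h_{j_2}^{-1}\cdots h_{j_k}$. Its two coordinates read $1=v_0\cdots v_m$ and $w=v_0R_{i_1}^{\pm1}v_1\cdots R_{i_m}^{\pm1}v_m$, with $v_j\in F$ and $m\le k$. Hence $w$ is a product of $m$ conjugates of relators and their inverses.

Conversely, $(1,vR_j^{\pm1}v^{-1})=(v,v)(1,R_j)^{\pm1}(v,v)^{-1}$. If the area is finite, $(1,w)$ is therefore a product of the $h_j^{\pm1}$. Inserting copies of $h_1=1$ gives the required pattern of exponents. ∎

## 3 Limits on Neural Replacement of the MPC Feedback Law

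We first define a planar avoidance problem. We then show that its continuous solutions must oscillate, and that they exist when the area is finite. Finally, we turn it into a control problem. Throughout, constants may depend on the presentation but not on $w$.

### 3.1 Moving Obstacles in the Input Plane

**State plane.** Let
$$S=[-5,5]^2,\quad Q=[3,4]\times[-1,1],\quad \Omega=S\setminus\operatorname{int}Q,\quad \Gamma=\{0\}\times[-5,5].$$
Choose rationals $-5=d_0<d_1<0<d_2<\dots<d_{2r-1}=5$. They divide the wall $[-1,1]\times[-5,5]$ into

- $r$ *gates* $[-1,1]\times[d_{2j-2},d_{2j-1}]$, for $1\le j\le r$, and
- $r-1$ *pillars* $P_j=[-1,1]\times[d_{2j-1},d_{2j}]$, for $1\le j<r$.

Set $\Sigma=S\setminus\bigcup_jP_j$ and $A=\partial S\cup Q\cup\bigcup_jP_j$. Fix a rational $0<\eta<1/4$ with $3\eta<\min_j(d_{j+1}-d_j)$. A superscript $+$ on a set denotes its closed $\eta$-neighborhood in the maximum norm.

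**Obstacles.** In the input plane, let $o_1=(0,10)$ and $o_2=(20,10)$. The four points $o_i\pm(3,0)$ are *fixed obstacles*. The two circles of radius 3 about $o_i\pm(3,0)$ form a figure eight $E_i$ with crossing point $o_i$. It is a deformation retract of
$$Y_i=\mathbb R^2\setminus\{o_i\pm(3,0)\}.$$
Labeling the oriented circles $a$ and $b$ identifies $F$ with $\pi_1(E_i,o_i)=\pi_1(Y_i,o_i)$.

Let $\gamma_{j,i}:\mathbb R\to E_i$ be a smooth path that equals $o_i$ outside $(-1,1)$ and traces the $i$-th coordinate of $g_j$. It spends equal time on each letter, using a fixed parametrization of each circle that is constant near its ends. Choose a smooth partition of unity $\beta_1,\dots,\beta_r$ on $\mathbb R$ with $\beta_j=1$ on $[d_{2j-2},d_{2j-1}]$. The two *moving obstacles* are
$$z_i(x)=\sum_{j=1}^r\beta_j(x_2)\gamma_{j,i}(x_1),\qquad i=1,2.$$
Thus $\|z_i-o_i\|\le6$ everywhere, $z_i=o_i$ for $|x_1|\ge1$, and $z_i\in E_i$ on $\Sigma$. Let $Z_w(x)$ be the list of all six obstacles. On $\Sigma$, their pairwise distances are at least 3.

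For a path $\xi$ in $\Sigma$ from $\{x_1\le-1\}$ to $\{x_1\ge1\}$, define
$$g(\xi)=([z_1\circ\xi],[z_2\circ\xi])\in F\times F.$$
If $\xi$ meets $\Gamma$ in $k$ transversal crossings, in gates $j_1,\dots,j_k$, then
$$g(\xi)=g_{j_1}g_{j_2}^{-1}\cdots g_{j_k}.\tag{3}$$
Indeed, $\Sigma\cap\{x_1\le0\}$ and $\Sigma\cap\{x_1\ge0\}$ are simply connected. So $\xi$ is homotopic to a path that traverses these gates horizontally and otherwise stays outside the wall.

**Nominal law.** Let $\lambda_1$ be the loop that goes straight from $0$ to $(0,17/2)$, circles $o_1$ once counterclockwise at radius $3/2$, and returns straight to $0$. Let $\lambda_2$ go straight from $0$ to $(20,0)$, follow $(20,0)+\lambda_1$, and return straight to $0$.

Put $M=r+2$. Let $p:\mathbb R\to\mathbb R^2$ be smooth, zero outside $(-\frac12,\frac12)$, and a monotone parametrization of $(\lambda_1\lambda_2)^M$ inside. Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,\frac14]$ and $\theta=0$ on $[\frac12,\infty)$. Define
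$$\kappa(x)=\begin{cases}0,&|x_1|\le2,\\ \theta(x_1-3)\,p(x_2),&|x_1|>2.\end{cases}\tag{4}$$
This law does not depend on $w$. It is smooth outside $\{\pm2\}\times[-\frac12,\frac12]$, and hence near $A^+$. On $\Omega^+$, it is either zero, or it lies on the curve $p$ while $z_i=o_i$. Therefore
$$\operatorname{dist}(0,Z_w(x))\ge4\quad(x\in\mathbb R^2),\qquad \operatorname{dist}(\kappa(x),Z_w(x))\ge\tfrac32\quad(x\in\Omega^+).\tag{5}$$

**Definition 5.** A continuous map $\mu=(\mu_1,\mu_2):S\to\mathbb R^2$ is *admissible* if $\|\mu-\kappa\|<1$ on $A$ and $\mu(x)\notin Z_w(x)$ for all $x\in\Omega$.

### 3.2 Oscillation Bound

**Proposition 6.** *If $\mu$ is admissible, then $\operatorname{Area}(w)<\infty$. Moreover, there are points $y_0,\dots,y_m$, in order along $\Gamma$, such that for all but finitely many $c\in[9,11]$ the sequence $\mu_1(y_j)-c$ changes sign at least $\operatorname{Area}(w)$ times.*

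*Proof.* We show that a level set cuts the annulus $\Omega$ into quadrilaterals. Two adjacent ones contain no pillar, and their common side yields an identity (2).

**Step 1: Normalization.** On a neighborhood of $A\cap\Omega$ in $\Omega$, the law $\kappa$ is continuous and $\|\mu-\kappa\|<1$. Replace $\mu$ by $\mu+\chi(\kappa-\mu)$, where the continuous cutoff $0\le\chi\le1$ is supported in this neighborhood and equals 1 on $A\cap\Omega$. By (5), the obstacles are still avoided. Since $\kappa=0$ on $\Gamma$, the sign of $\mu_1-c$ on $\Gamma$ is unchanged for $c\in[9,11]$.

Let $\hat\mu$ be the piecewise affine interpolant on a triangulation of $\Omega$ that has $\Gamma$ and the pillars as subcomplexes. It vanishes on the pillars. For a sufficiently fine triangulation, it avoids the obstacles. Let the $y_j$ be the vertices on $\Gamma$.

Fix $c\in[9,11]$ different from all vertex values of $\hat\mu_1$, and let $\ell$ be the line $\{u_1=c\}$. No obstacle ever meets $\ell$. The set $\hat\mu^{-1}(\ell)$ consists of finitely many disjoint polygonal circles and arcs. It avoids the pillars, crosses $\Gamma$ transversally, and meets $\partial\Omega$ exactly in the endpoints of the arcs.

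Call $\{-5\}\times[-1,1]$ the *outer port* and $\{3\}\times[-1,1]$ the *inner port*. On both, $\hat\mu$ interpolates $p$. For a fine triangulation, each port thus contains exactly $2M$ endpoints, all with value $(c,0)$, and there are no other endpoints.

Between consecutive endpoints on a port, $\hat\mu$ traces a loop based at $(c,0)$. Up to homotopy avoiding the six obstacles, this loop runs horizontally and then vertically toward some $o_i$, circles it once, and returns the same way. We say that the interval has *type* $i$. Along each port, the types alternate.

**Step 2: Every arc joins the two ports.** For a closed curve in $\Omega$, let $n_i$ be the winding number of the nonvanishing map $\hat\mu-z_i$ along it. Along $\partial Q$ we have $(n_1,n_2)=\pm(M,M)$. Since $\partial Q$ generates the first homology of $\Omega$, every closed curve has $n_1+n_2\in2M\mathbb Z$.

Suppose an arc joins the $k$-th and $k'$-th endpoints of the same port, with $k<k'$. Close it up along the port. On the arc, $\hat\mu-z_i$ stays in an open half-plane that excludes zero, and it has equal values at both ends. The arc therefore contributes no winding. The port contributes $|n_1+n_2|=k'-k\in\{1,\dots,2M-1\}$, a contradiction.

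**Step 3: Two adjacent good quadrilaterals.** The $2M$ arcs cut the annulus into $2M$ closed topological discs. Each is bounded by two arcs, an outer side in $\partial S$, and an inner side in $\partial Q$. Consider the $2M-1=2r+3$ consecutive quadrilaterals whose outer side lies in the outer port. Call one *good* if it contains no pillar and its inner side lies in the inner port.

Each pillar lies in a single quadrilateral, and only one inner side leaves the inner port. So at most $r$ of these quadrilaterals are not good, and two adjacent ones are good. Their outer sides have different types. Let $\xi$ be their common arc, directed from the outer to the inner port.

**Step 4: A good quadrilateral determines one coordinate of $g(\xi)$.** Let $K$ be the one of these two quadrilaterals whose outer side has type $i$. We claim that $[z_i\circ\xi]=1$.

Both $\hat\mu$ and $z_i$ map the disc $K\subset\Sigma\cap\Omega$ into $Y_i$. They therefore lift to the universal cover of $Y_i$, which we identify with $\mathbb R^2$. Fix a lift $\tilde\mu$ of $\hat\mu|_K$. The loops on the outer and inner sides are null-homotopic in $Y_i$, and the two arcs map into the line $\ell$. Hence $\tilde\mu$ has the same value $\tilde c$ at all four corners, and it maps both arcs into one lift $\tilde\ell$ of $\ell$.

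Starting at $\tilde c$, lift the path that runs from $(c,0)$ horizontally and then vertically to $o_i$. Call its endpoint $\tilde o$. We use two facts.

- A type-$i$ loop lifted from $\tilde c$ winds $\pm1$ times around $\tilde o$ and zero times around every other lift of $o_i$. This holds because the disc of radius $3/2$ about $o_i$ lifts homeomorphically.
- A lifted loop of the other type winds around no lift of $o_i$, because the loop is null-homotopic in $Y_i\setminus\{o_i\}$.

Choose the lift $\tilde z$ of $z_i|_K$ that equals $\tilde o$ on the outer side. On the inner side, it equals some lift $\tilde o'$ of $o_i$. The map $\tilde\mu-\tilde z$ has no zero on $K$, so its total change of angle around $\partial K$ is zero.

On the two arcs, deform $\tilde\mu$ within $\tilde\ell$ to the constant $\tilde c$, keeping the endpoints fixed. This creates no zero, since $z_i$ avoids $\ell$. The arcs thus contribute the same change of angle as they do for $\tilde c-\tilde z$. That map has no zero on $K$ and is constant on the other two sides, so the contributions of the arcs cancel.

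The outer side contributes $\pm2\pi$. Consequently, the lifted loop on the inner side winds around $\tilde o'$. The two facts force $\tilde o'=\tilde o$. Hence $z_i\circ\xi$ has a closed lift, which proves the claim.

**Step 5: Counting crossings.** Step 4 for $i=1,2$ gives $g(\xi)=1$. By (3) and Lemma 4, the area is finite and $\xi$ crosses $\Gamma$ at least $\operatorname{Area}(w)$ times. The crossings lie in distinct edges $[y_j,y_{j+1}]$, and each gives a sign change. ∎

### 3.3 Existence of a Continuous Law

**Proposition 7.** *If $\operatorname{Area}(w)<\infty$, there is a continuous $\mu^*:\mathbb R^2\to[-30,30]^2$ with $\mu^*=\kappa$ on $A^+$ and $\operatorname{dist}(\mu^*(x),Z_w(x))\ge1$ on $\Omega^+$.*

*Proof.* We construct an embedded band that realizes (2) and transport the curve $p$ along it.

**Step 1: The band.** Let
$$O=(-5+\eta,5-\eta)^2\setminus\bigcup_jP_j^+,\qquad Q'=Q^+-(7,0),\qquad B_0=[-5+\eta,-4-\eta]\times[-1,1].$$
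The rectangle $B_0$ joins $\partial O$ to $Q'$. We call its vertical edges its *ends*. By Lemma 4 and (3), there is a smooth path $\xi$ in $O$ from the center of $Q'$ to the center of $Q^+$ with $g(\xi)=1$. This path may intersect itself.

Shrink $Q'$ about its center, translate the small copy along $\xi$, and expand it to $Q^+$. This motion stays in $O$ and is generated by a time-dependent affine vector field. Multiply the field by a smooth cutoff that has compact support in $O$ and equals 1 on the swept set. The resulting flow $\Theta_\tau$, $0\le\tau\le1$, fixes the complement of $O$. On $Q'$, the map $\Theta_1$ is translation by $(7,0)$.

Thus $B=\Theta_1(B_0)\subset\Sigma$ is an embedded rectangle. It meets $A^+$ exactly in its ends $\{-5+\eta\}\times[-1,1]$ and $\{3-\eta\}\times[-1,1]$. On both ends of $B_0$, the map $\Theta_1$ preserves the second coordinate.

The center line of $B$ is homotopic in $\Sigma$ to the center line of $B_0$ followed by the track of its right endpoint under the flow. This track is homotopic to $\xi$, with endpoints moving in $Q'$ and $Q^+$. The obstacles are constant on $B_0$, $Q'$, and $Q^+$. So the center line of $B$ has $g=1$.

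**Step 2: Transport.** The rectangle $B_0$ with its ends deformation retracts onto its center line with its endpoints. By Step 1, there is therefore a homotopy $z_i^\tau:B_0\to E_i$ from the constant $o_i$ to $z_i\circ\Theta_1$ that is stationary on the ends. Choose $0=\tau_0<\dots<\tau_m=1$ such that consecutive maps differ by at most $1/2$.

For $\|z-z'\|\le1/2$, the map
$$H_{z,z'}(u)=u+(z'-z)\max\{0,\,1-\|u-z\|\}$$
is the identity plus a contraction, and hence a homeomorphism of $\mathbb R^2$. It sends $z$ to $z'$ and is the identity outside the unit disc about $z$.

For $y\in B_0$, compose these maps along $z_i^{\tau_0}(y),\dots,z_i^{\tau_m}(y)$, first for $i=1$ and then for $i=2$. The resulting homeomorphism $\Psi_y$ depends continuously on $y$ and is the identity when $y$ lies on an end. It sends $o_i$ to $z_i(\Theta_1(y))$. It fixes the four fixed obstacles and every point farther than 7 from both $o_1$ and $o_2$, including $0$.

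Define $\mu^0(\Theta_1(y))=\Psi_y(p(y_2))$ on $B$. Set $\mu^0=\kappa$ on $A^+$ and outside $S$, and set $\mu^0=0$ elsewhere. The formula on $B$ agrees with $\kappa$ on the ends and vanishes on the other two sides. On the rest of the boundary of $O\setminus Q^+$, we have $\kappa=0$. Hence $\mu^0$ is continuous. Since $\Psi_y$ is injective, $\mu^0$ avoids the obstacles on $B$.

**Step 3: The margin.** On $B$, replace each value $u$ with $\|u-\zeta\|<1$ for an obstacle $\zeta$ by $\zeta+(u-\zeta)/\|u-\zeta\|$. The obstacles are at least 3 apart, so this is well defined and continuous. By (5), it changes nothing on $\partial B$, and the required margin already holds on $\Omega^+\setminus B$. All values lie in the convex hull of $p(\mathbb R)$ or within distance 7 of some $o_i$, and hence in $[-30,30]^2$. ∎

### 3.4 Closed-Loop Lower Bounds

Let $\mathcal X=\mathcal U=[-40,40]^2$ and $\epsilon_\nu=10$. Choose smooth cutoffs $\chi_A,\chi_\Omega:\mathbb R^2\to[0,1]$ that equal 1 on $A$ and $\Omega$ and are supported in $A^+$ and $\Omega^+$, respectively. Define
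$$\phi_w(x,u)=\chi_A(x)\Bigl(1-\theta\bigl(\tfrac12\|u-\kappa(x)\|\bigr)\Bigr)+\chi_\Omega(x)\sum_{\zeta\in Z_w(x)}\theta(\|u-\zeta\|),$$
$$f_w(x,u)=\bigl(100\,\phi_w(x,u),\,0\bigr).\tag{6}$$
The plant is $C^\infty$, because $\kappa$ is smooth near $A^+$ and $\theta$ is constant near zero. Only the paths $\gamma_{j,i}$ depend on $w$, and their speed is $O(1+|w|)$. We may therefore take $L_{f,u}$ independent of $w$ and
$$L_{f,x}\le C(1+|w|).\tag{7}$$

**Theorem 8** (Main result). *The plants (6) have the following properties.*

1. *For one choice of $l,V_{\mathrm T},\alpha,\alpha_v,\epsilon$, and $L_{\mathrm{MPC}}$, Assumption 2 holds for every $w$ with $N=1$. The feasible set is $\mathcal X$, and (4) is an MPC law, unique outside the lines $x_1=\pm2$.*
2. *If $\operatorname{Area}(w)<\infty$, then for every continuous nonpolynomial activation there is a safe network that reproduces the state trajectories of the MPC exactly.*
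3. *Let $\mu:\mathcal X\to\mathbb R^2$ be continuous. Suppose that, from some initial state, its closed loop stays in $\mathcal X$ forever with positive probability, as it does if $\mu$ is safe. Then $\operatorname{Area}(w)<\infty$ and*
$$\operatorname{Lip}(\mu)\ge\operatorname{Area}(w)/5.$$
*If $\mu$ is a network with $n$ neurons, then $\operatorname{Area}(w)\le2^n$ for ReLU, and $\operatorname{Area}(w)\le2^{C_0n^2}$ for tanh or GELU, with an absolute constant $C_0$.*
4. *Every coverage certificate for a network as in part 3 uses at least $\operatorname{Area}(w)^2/400$ samples, whatever costs, horizon, and tolerance the underlying MPC has.*

*Proof.* We prove the four parts in order.

**Step 1.** By (5),
$$f_w(x,u)=0\quad\text{whenever }\|u-\kappa(x)\|\le\tfrac12.\tag{8}$$
In particular, $f_w(0,0)=0$. Let $\omega(t)=\exp(-1/(t^2-4)^2)$, with $\omega(\pm2)=0$, and choose
$$l(x,u)=\|x\|^2+\omega(x_1)\|u-\kappa(x)\|^2,\qquad V_{\mathrm T}(x)=\|x\|^2 .$$
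The stage cost is smooth, because $\omega$ vanishes to infinite order where the two smooth branches of $\kappa$ meet. It is positive definite, because $\kappa(0)=0$ and $\omega(0)>0$. This gives Assumption 2(i).

Take $\alpha=1600$, $\alpha_v=1$, $L_v=120$, $\epsilon=\min\{1/2,1/L_{f,u}\}$, and $\kappa_{\mathrm T}=\kappa$. Then (8) gives (ii), and $L_{f,u}\epsilon+\epsilon_\nu\le11<1599/120$ gives (iii).

The objective is at least $\|x\|^2$, and the feasible input $\kappa(x)$ attains this value. For $x_1\ne\pm2$, it is the unique minimizer, with Hessian $2\omega(x_1)I\succ0$. No constraint is active when $x\in\operatorname{int}\mathcal X$. Both branches of $\kappa$ have bounded derivatives, which proves (iv).

**Step 2.** By Proposition 7, $f_w(x,u)=0$ whenever $\|u-\mu^*(x)\|\le1/2$. Networks with a continuous nonpolynomial activation are uniformly dense in the continuous maps on $\mathcal X$ [19]. A network within $1/2$ of $\mu^*$ takes values in $\mathcal U$ and gives $x_{k+1}=\nu_k$, as the MPC does.

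**Step 3.** Suppose $\mu|_S$ is not admissible. Then $\phi_w(x,\mu(x))\ge1$ at some $x\in S$. Hence $\phi_w(x,\mu(x))>3/4$ on a nonempty open set $V\subset\mathbb B_{10}$.

From any $x_k\in\mathcal X$, the next state is uniform on a disc of area $100\pi$. It thus lies outside $[-6,6]^2$ with probability at least $1/2$. In that case either it has left $\mathcal X$, or $f_w$ vanishes there and $x_{k+2}=\nu_{k+1}$. The latter state lies in $V$ with a fixed positive probability, and then the first coordinate of $x_{k+3}$ exceeds $75-10>40$.

So the probability of leaving $\mathcal X$ within three steps has a positive lower bound that is uniform in the state. The closed loop leaves $\mathcal X$ almost surely, contrary to the hypothesis. Hence $\mu|_S$ is admissible.

Integrating the count in Proposition 6 over $c\in[9,11]$ gives
$$2\operatorname{Area}(w)\le\sum_j|\mu_1(y_{j+1})-\mu_1(y_j)|\le10\operatorname{Lip}(\mu).$$

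On a line, each ReLU neuron at most doubles the number of intervals on which all neurons so far are affine. Thus $\mu_1-c$ has at most $2^n$ sign changes on $\Gamma$.

For the other activations we use Khovanskii's bound [20]. Let $\psi_1,\dots,\psi_q$ be analytic on $\mathbb R$, with each $\psi_j'$ a polynomial of degree at most $d$ in $t,\psi_1,\dots,\psi_j$. Then a polynomial of degree at most $d$ in $t,\psi_1,\dots,\psi_q$ has at most $2^{q(q-1)/2}d(2d)^q$ simple zeros.

Restrict the network to the line through $\Gamma$. For tanh, let the $\psi_j$ be the neuron outputs. For GELU, take the Gaussian density and distribution function of each preactivation. The chain rule gives $q\le2n$ and $d=O(n^2)$. Choosing $c$ to be a regular value of the restriction, we obtain at most $2^{C_0n^2}$ sign changes.

**Step 4.** Feasibility of the MPC requires $\mathcal U\ominus\mathbb B_\epsilon\ne\emptyset$, so $\epsilon\le40$. By (1) and part 3, $\delta\operatorname{Area}(w)\le200$. The nonempty, robustly invariant set $\mathcal X_N$ contains a disc of radius 10. Comparing areas, at least $(10/\delta)^2\ge\operatorname{Area}(w)^2/400$ samples are needed. ∎

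**Corollary 9** (No computable design bound). *Use the presentation of Theorem 3. For every computable $\Lambda$, infinitely many plants $f_w$ admit safe networks, although every safe ReLU, tanh, or GELU network has more than $\Lambda(|w|)$ neurons, has Lipschitz constant above $\Lambda(|w|)$, and needs more than $\Lambda(|w|)$ samples in a coverage certificate.*

*Proof.* By Theorem 8, an upper bound $\Lambda(|w|)$ on any of the three quantities gives a computable upper bound on $\operatorname{Area}(w)$. Apply Theorem 3 to the largest of these three bounds. ∎

By (7), $L_{f,x}$ grows at most linearly in $|w|$, and all other constants in Assumption 2 are fixed. So no computable function of these constants bounds any of the three quantities.

**Corollary 10** (Undecidability). *For polynomial plants with rational coefficients, two states, two inputs, and the above $\mathcal X$, $\mathcal U$, and $\epsilon_\nu$, the existence of a safe continuous law is undecidable. The same holds for networks with any fixed continuous nonpolynomial activation. Both statements remain true under the promise that the fixed law (4) is safe.*

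*Proof.* Choose the fixed smooth functions in the construction to be computable. From $w$ and the Lipschitz bounds, Bernstein approximation computes a rational polynomial $\hat f_w$ with $\|\hat f_w-f_w\|\le1$ on $\mathcal X\times\mathcal U$. By (8), the law (4) is safe for $\hat f_w$.

If the area is finite, the networks of Theorem 8(2) are also safe for $\hat f_w$. Otherwise no continuous law is admissible. Each continuous $\mu:\mathcal X\to\mathcal U$ then has a state where the first coordinate of $\hat f_w(x,\mu(x))$ is at least 99. Theorem 3 applies. ∎

**Remark 11.** These results do not contradict the guarantee of [1], which is conditional on a fitted network with sufficient coverage. That condition fails for (4), whose jump exceeds $2\epsilon$. If the area is finite, it can be met after a redesign. Mollify $\mu^*$, which vanishes near the origin, to a smooth $\bar\mu$ with $\|\bar\mu-\mu^*\|\le1/4$ and $\bar\mu(0)=0$. With $l=\|x\|^2+\|u-\bar\mu(x)\|^2$, Step 1 gives the smooth MPC law $\bar\mu$. Theorem 8 bounds from below the cost of every such redesign.

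**Remark 12.** Restricting attention to trajectories from one initial state does not avoid the bounds in Theorem 8(3). A continuous mixture of experts is also subject to the Lipschitz bound. A hard switch does avoid them. Take one network within $1/2$ of $\theta(x_1-3)p(x_2)$ on $\mathcal X$, and replace its output by zero when $|x_1|\le2$. By (8), this single controller is safe for every $w$.

### 3.5 Systems with One State or One Input

Neither dimension can be lowered. The argument is an elementary approximation of graphs, in the spirit of [21].

**Proposition 13.** *Let $\min\{n_x,n_u\}=1$ and $0<\rho\le1$. Suppose a continuous law $\mu$ is safe for the disturbance radius $\epsilon_\nu+\rho$, and put $h=\rho/(1+L_{f,x}+L_{f,u})$. Then some ReLU network with Lipschitz constant at most $Ch^{-n_u}$ and at most $Ch^{-n_x-n_u}$ neurons is safe for the radius $\epsilon_\nu$. The constant $C$ depends only on $\mathcal X$ and $\mathcal U$.*

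*Proof.* It suffices to find a network $\kappa_{\mathrm{NN}}:\mathcal X\to\mathcal U$ such that every $x\in\mathcal X$ has a point $y\in\mathcal X$ with
$$\|x-y\|\le h,\qquad\|\kappa_{\mathrm{NN}}(x)-\mu(y)\|\le h.\tag{9}$$
Then $\|f(x,\kappa_{\mathrm{NN}}(x))-f(y,\mu(y))\|\le\rho$, which gives safety.

For $n_u=1$, interpolate $\mu$ on the Freudenthal triangulation of a uniform grid with spacing of order $h$ and simplex diameters at most $h$. By the intermediate value theorem, every value of the interpolant on a simplex is a value of $\mu$ on that simplex. This gives (9), with Lipschitz constant $O(1/h)$. The interpolant is a linear combination of $O(h^{-n_x})$ rescaled translates of
$$\max\bigl\{0,\ 1+\min\{0,x_1,\dots,x_{n_x}\}-\max\{0,x_1,\dots,x_{n_x}\}\bigr\},$$
each of which needs a bounded number of neurons.

For $n_x=1$, divide $\mathcal X$ into equal intervals of length at most $h$ and of order $h$. Divide $\mathcal U$ into $O(h^{-n_u})$ closed cubes of diameter at most $h$. For each interval $I=[s,t]$, the set $\mu(I)$ is connected. So a chain of distinct cubes, each meeting $\mu(I)$ and the next cube, leads from $\mu(s)$ to $\mu(t)$.

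Join these two values by a polygon with one segment in each cube, and traverse it at constant speed over $I$. This gives (9), with speed $O(h^{-n_u})$ and $O(h^{-1-n_u})$ affine pieces in total. One neuron per piece suffices. ∎

## 4 Example

We make the lower bound explicit for the Baumslag–Gersten group
$$G=\langle a,b\mid R\rangle,\qquad R=tat^{-1}a^{-2},\qquad t=bab^{-1}.$$
The construction then has four gates, three pillars, and $M=6$. Define
$$v_0=a,\qquad v_{k+1}=(bv_kb^{-1})\,a\,(bv_kb^{-1})^{-1},\qquad w_k=av_ka^{-1}v_k^{-1},$$
so that $|w_k|\le12\cdot2^k-8$. Let $T_0=1$ and $T_{k+1}=2^{T_k}$. The following estimate is Gersten's argument [22], included to fix the constants.

**Lemma 14.** *For $k\ge1$, we have $T_k\le\operatorname{Area}(w_k)<\infty$.*

*Proof.* Induction gives $v_k=a^{T_k}$ in $G$, so $w_k=1$ in $G$.

Let $\mathcal N$ be the normal closure of $R$ in $F$. The exponent sum of $a$ in $R$ is $-1$, so $R$ is not a proper power. By Lyndon's identity theorem [23], the abelianization of $\mathcal N$ is the free $\mathbb ZG$-module generated by $R$, with $G$ acting by conjugation. Write $[v]\in\mathbb ZG$ for the class of $v\in\mathcal N$. Then $\operatorname{Area}(v)$ is at least the $\ell^1$-norm of $[v]$.

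Put $D_k=[v_ka^{-T_k}]$, so that $D_0=0$ and $[w_k]=(a-1)D_k$. In $v_{k+1}$, replace $v_k^{\pm1}$ by $a^{\pm T_k}$, and then reduce $t^{T_k}at^{-T_k}$ from the inside out. This gives
$$D_{k+1}=(1-a^{T_{k+1}})\,b\,D_k+\sum_{j=0}^{T_k-1}\ \sum_{i=0}^{2^{T_k-1-j}-1}t^ja^{2i}.$$
By induction, the first term is supported on elements with positive exponent sum in $b$. The element $a$ has infinite order by the Freiheitssatz [17]. Hence $t^j\notin\langle a\rangle$ for $j\ge1$, since $t^j$ conjugates $a$ to $a^{2^j}$.

The part of $D_k$ supported on $\langle a\rangle$ is therefore $\sum_{0\le i<T_k/2}a^{2i}$. The corresponding part of $(a-1)D_k$ has norm $T_k$. ∎

The plant $f_{w_k}$ thus has $L_{f,x}=O(2^k)$ and admits safe networks. Each has Lipschitz constant at least $T_k/5$, and each safe ReLU network has at least $T_{k-1}$ neurons. For $k=6$, a word of at most 760 letters specifies a plant whose safe ReLU networks all have at least $2^{65536}$ neurons. Its MPC law is still (4).

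## 5 Conclusion

When the MPC law may jump, smoothness of the plant, robustness of the MPC, and regularity outside a null set give no computable bound on the complexity of a safe neural replacement. This holds already with two states and two inputs, even if a safe network is known to exist. With one state or one input, a continuous law with a safety margin yields polynomial bounds.

An a priori procedure for systems with several states and inputs therefore needs further structural assumptions, or it must allow a larger class of controllers, such as networks with hard switching. Our examples use nonaffine input dependence, a nonquadratic stage cost, and a discontinuous terminal controller. We make no claim about planar control-affine plants or about controllers with memory.
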